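# Fuelling several plasma species from one pellet centrifuge: sharp load limits for a neuromorphic controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pellet centrifuge can be fed by several sources, but it launches only one pellet per slot. This paper asks how much of its capacity is usable when several plasma species, each regulated by an integrate-and-fire neuron, compete for the slots. We model the species as decoupled first-order systems with exact measurements and no delay. The load is normalised so that a single species can be kept within one pellet of its reference up to load 1. For species with a common ratio $p$ of pellet size to reference, the largest total load at which this is always possible is

$$\ln\Big(\tfrac12+\tfrac12\sqrt{\tfrac{1+3p}{1-p}}\Big)\Big/\ln\tfrac1{1-p}\ \in\ \big(\tfrac12,1\big).$$

The neurons attain this limit with a deadline arbiter, and no controller exceeds it. Among thresholds that are a common multiple of the confinement times, exactly one choice attains it, and this choice is not zero. For two species with arbitrary parameters, we give a necessary and sufficient condition and prove that zero thresholds work whenever any slot schedule does. At total load 1, feasibility becomes an exact covering problem.

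## I. INTRODUCTION

A fusion reactor needs more than one kind of particle delivered to its plasma. Besides fuel, pellets can carry seeding gases, and launchers are being designed in which one centrifuge merges pellets from several sources into a single train [3], [4]. The sources then compete, since a slot given to one of them is lost to the others.

For a single source, Jansen, Petri, van Berkel and Heemels [1] proposed a neuromorphic controller. A neuron integrates the density deficit and launches a pellet at the first slot after it reaches a threshold $\Delta$. Let $r$ be the reference, $\alpha$ the density added by a pellet, $\tau$ the confinement time and $T_c$ the slot period. They proved that, for a range of thresholds, the error is ultimately bounded by $\alpha$ if

$$T_c\le\tau_d:=\tau\ln\frac{r}{r-\alpha}.$$

Their sequel [2] treats sigma-delta modulation and preparation times, again for one density.

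It is natural to give each species its own neuron and to hope that $\sum_i T_c/\tau_{d,i}\le1$ then suffices. We show that it does not, and we determine what replaces it. The difficulty is that competition forces some pellets to be launched early, and part of an early pellet has leaked away by the time it is needed.

Scheduling theory covers two extremes of this effect. If early service wastes nothing, as in the chairman assignment problem [5] and deadline scheduling [6], the full capacity is usable. If early service merely restarts a clock, one obtains pinwheel scheduling [7] and bamboo trimming [8]. There, integer periods are schedulable up to load $5/6$ [9], but for real bounds on the service intervals the guaranteed load is only $1/2$ [8], [10], [11]. Pinwheel schedules have been applied to constrained networked control [12]. Leaky first-order systems with a shared supply appear in green scheduling [13], where switching may be arbitrarily fast. To our knowledge, the limit for leaky systems with slotted impulses has not been determined.

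Our first contribution is a load test under which a network of the neurons of [1] keeps every species in a prescribed band and recovers from any positive initial densities. The second is the exact worst-case load limit for species with common relative pellet size and tolerance. It connects the two classical values $1$ and $1/2$, and it identifies the optimal threshold. The third is an exact solution for two species with a tolerance of one pellet, where the network matches every slot schedule on every instance. Finally, we characterise feasibility at full load.

Several ingredients are borrowed. The arbiter and the counting step in Theorem 1 follow Liu and Layland [6] and Kuszmaul [11]. One counterexample adapts the two-bamboo example of [10]. Theorem 3 uses balanced sequences, whose extremal role is known from queueing [14], [15], and a series of the type that describes contracted rotations [16]. All proofs are given in full.

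## II. PRELIMINARIES

We write $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ for rounding down and up. Closed loops are hybrid systems in the sense of [17], with $\dot q=F(q)$ on a flow set and $q^+\in G(q)$ on a jump set. In our closed loop, jumps occur exactly at the *slots* $T_c,2T_c,\dots$, so maximal solutions exist for all $t\ge0$. We therefore write signals as functions of ordinary time. At a jump, $q(t)$ denotes the value before the jump.

## III. HYBRID MODEL FOR SEVERAL SPECIES WITH ONE CENTRIFUGE

Species $i\in\{1,\dots,m\}$ has density $n_i>0$, reference $r_i$ and error $x_i:=r_i-n_i$. During flow, and at a launch of species $i$, respectively,

$$\dot n_i=-n_i/\tau_i,\qquad n_i^+=n_i+\alpha_i, \tag{1}$$

where $\tau_i>0$ and $0<\alpha_i<r_i$. A launch does not affect the other species. We define

$$\gamma_i:=\frac{r_i-\alpha_i}{r_i},\qquad \tau_{d,i}:=\tau_i\ln\frac1{\gamma_i},\qquad U:=\sum_{i=1}^m\frac{T_c}{\tau_{d,i}},$$

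and call $U$ the *load*.

A *launch sequence* is any sequence of single-pellet launches at least $T_c$ apart. This includes a gas gun with preparation time $T_c$. A *slot schedule* is a launch sequence that uses only slots.

Each species has a tolerance $\varepsilon_i\in(\alpha_i/2,\alpha_i]$, where $\varepsilon_i=\alpha_i$ is the bound of [1]. We set

$$\ell_i:=r_i-\varepsilon_i,\qquad \bar L_i:=r_i+\varepsilon_i-\alpha_i\le r_i .$$

Thus $\ell_i$ is the lowest admissible density, and $\bar L_i$ is the highest density at which a pellet can be added without overshoot.

A trajectory *holds the band* if it starts at $x(0)=0$ and $|x_i(t)|\le\varepsilon_i$ for all $i$ and $t$. It *reaches the band* if $\limsup_{t\to\infty}|x_i(t)|\le\varepsilon_i$ for all $i$.

## IV. NEUROMORPHIC CONTROLLER

Every species has a membrane potential $\xi_i$, and all share a timer $T$. These start at zero and flow according to

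$$\dot\xi_i=\max(0,x_i),\qquad \dot T=1 \tag{2}$$

until $T=T_c$, when the timer is reset. Neuron $i$ *requests* a slot if $\xi_i>\Delta_i$. We use a strict inequality so that $\Delta_i=0$ means requesting exactly when $n_i<r_i$.

If no neuron requests, the slot is skipped. Otherwise an arbiter selects a requesting species with the smallest

$$d_i:=\tau_i\ln(n_i/\ell_i), \tag{3}$$

which is the signed time left until $n_i$ reaches $\ell_i$. That species receives a pellet and its potential is reset to zero. The other potentials are unchanged, and ties are broken arbitrarily.

We call this closed loop the *network*. It *succeeds* if every solution from $x(0)=0$ holds the band and every solution from positive initial densities reaches it.

Each threshold $\Delta_i\ge0$ corresponds to exactly one *release level* $L_i\in(0,r_i]$ through

$$\Delta_i=\tau_i\Big(r_i\ln\frac{r_i}{L_i}-r_i+L_i\Big). \tag{4}$$

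This is the potential accumulated while the density decays from $r_i$ to $L_i$.

## V. MAIN ANALYSIS

We begin with a test that applies to arbitrary species. All proofs are in the Appendix.

**Theorem 1.** *Let $L_i\in(\ell_i,\bar L_i]$ and*

$$P_i:=\tau_i\min\Big\{\ln\frac{L_i}{\ell_i},\ \ln\Big(1+\frac{\alpha_i}{L_i}\Big)\Big\}. \tag{5}$$

*If $\sum_iT_c/P_i\le1$, then the network succeeds.*

The first term in (5) is the time for which a request can wait. The second is the least time that a pellet buys. Raising $\Delta_i$ shortens the former and lengthens the latter. The next theorem shows that both restrictions are real and that balancing them is optimal.

**Theorem 2.** *Fix $r>\alpha>0$ and $\varepsilon\in(\alpha/2,\alpha]$. Consider all finite families of species with these values and arbitrary confinement times. Define*

$$\zeta:=\frac{1+\sqrt{1+4\alpha/\ell}}2,\qquad L^\star:=\min\{\ell\zeta,\bar L\},\qquad c:=\frac{\ln(L^\star/\ell)}{\ln(1/\gamma)} . \tag{6}$$

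*(i) With all $L_i=L^\star$, the network succeeds for every family with $U\le c$.*

*(ii) For every $U'>c$, there is a family with $U\le U'$ for which no launch sequence holds the band. If $L^\star=\ell\zeta$, as is the case for $\varepsilon=\alpha$, the family can be taken to have two species, and no launch sequence reaches the band from any initial state.*

*(iii) With all $L_i=L$, the largest load up to which the network succeeds for every family is*

$$g(L):=\frac{\min\{\ln(L/\ell),\ \ln(1+\alpha/L)\}}{\ln(1/\gamma)}$$

*if $L\in(\ell,\bar L]$, and zero otherwise. Hence $L^\star$ is the only common release level that attains $c$.*

Since each density can be rescaled, only the ratios $\alpha_i/r_i$ and $\varepsilon_i/r_i$ need to be common.

Consider $\varepsilon=\alpha$. Then $c$ is the expression in the abstract, and $\zeta^2-\zeta=1/\gamma-1$ gives $1/2<c<1$. It tends to $1$ as $\alpha/r\to0$ and to $1/2$ as $\alpha/r\to1$. The optimal $P_i$ solves

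$$\alpha\sum_{k\ge2}e^{-kP_i/\tau_i}=\ell,$$

whereas $\tau_{d,i}$ solves the same equation with the sum starting at $k=1$. In the worst case, sharing therefore costs exactly one pellet: each species must be budgeted a fuelling period that would survive one omitted launch.

Part (ii) covers controllers that know the whole future, and it covers the gas gun. Part (iii) gives the threshold a role that does not depend on noise or uncertainty. For $\varepsilon=\alpha$, the choice $\Delta_i=0$ guarantees only the load $\ln(1+\alpha/r)/\ln(1/\gamma)$. This is strictly below $c$ and tends to zero as $\alpha/r\to1$.

Theorem 2 describes the worst family, and particular families can do better. For two species, such as deuterium and tritium, we can decide every instance. For $\nu\in(0,1]$, let

$$\Phi_i(\nu):=\alpha_i\sum_{k\ge1}\exp\Big(-\frac{T_c}{\tau_i}\Big\lceil\frac k\nu\Big\rceil\Big). \tag{7}$$

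This is the lowest density that results when species $i$ receives a fraction $\nu$ of the slots, spread as evenly as possible.

**Theorem 3.** *Let $m=2$ and $\varepsilon_i=\alpha_i$. The following are equivalent.*

*(a) Some slot schedule reaches the band from some initial state.*

*(b) There is $\nu\in(0,1)$ with $\Phi_1(\nu)\ge\ell_1$ and $\Phi_2(1-\nu)\ge\ell_2$.*

*(c) The network with $\Delta_1=\Delta_2=0$ succeeds.*

The network does not need to know $\nu$. For this specification, no slot-based predictive controller, whatever its horizon, can handle a pair of species that the two neurons cannot.

**Remark 1.** Under (b), the network with zero thresholds still holds the band if the decay rates $1/\tau_i$ in (1) are replaced by arbitrary measurable rates in $[0,1/\tau_i]$. Indeed, the proof uses only that a density does not increase during flow and loses at most its nominal fraction per slot.

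The optimality of zero thresholds ends at two species. For $\varepsilon=\alpha\le r/2$, the proof of Theorem 2 gives families of at most three species, with load below $c$, on which they fail. The last theorem shows that condition (b) has no direct extension either.

**Theorem 4.** *Let $\varepsilon_i=\alpha_i$ and $N_i:=\tau_{d,i}/T_c$. If some slot schedule reaches the band, then $U\le1$. If $U=1$, such a schedule exists if and only if all $N_i$ are integers and $\mathbb Z$ can be partitioned into residue classes $b_i+N_i\mathbb Z$, $i=1,\dots,m$.*

For example, $(N_1,N_2,N_3)=(2,3,6)$ is infeasible for all pellet sizes, because classes modulo $2$ and $3$ always meet. Yet $\Phi_i(1/N_i)=\ell_i$, and the three fractions sum to one.

The partition problem in Theorem 4 is pinwheel scheduling at density one, which is strongly NP-complete [18]. For every fixed $\alpha/r$, deciding feasibility from the list $(N_i)$ is therefore strongly NP-hard.

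## VI. NUMERICAL EXAMPLE

We take $\varepsilon=\alpha$ and evaluate the formulas above. The guaranteed loads are as follows.

| $\alpha/r$ | optimal threshold | zero threshold |
|---|---|---|
| $1/7$ | 0.881 | 0.866 |
| $1/2$ | 0.694 | 0.585 |
| $6/7$ | 0.565 | 0.318 |

The example of [1] has $r=7\times10^{19}\,\mathrm{m^{-3}}$, $\alpha=10^{19}\,\mathrm{m^{-3}}$ and $\tau=0.1$ s. This gives $\tau_d\approx15.4$ ms and $L^\star=(3+\sqrt{15})\alpha$. The corresponding values are $P\approx13.6$ ms and $\Delta\approx1.17\times10^{15}\,\mathrm{m^{-3}s}$.

With $T_c=14$ ms, the value quoted in [1] for ASDEX Upgrade, this plasma can be fuelled on its own. However, $T_c>P$, so by the proof of Theorem 2(ii) it cannot share the centrifuge with any second species, however rarely that species needs a pellet.

With $T_c=10$ ms, enforcing pellet intervals of at most $\tau_d$ would use every slot. Theorem 3 is much less restrictive. Writing $\lambda=e^{-0.1}$, we have

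$$\frac{\Phi_1(2/3)}{\alpha}=\frac{\lambda^2+\lambda^3}{1-\lambda^3}\approx6.02,\qquad \frac{\Phi_1(\nu)}{\alpha}\le\frac{\lambda^2+\lambda^4}{1-\lambda^3}\approx5.75\quad(\nu<2/3).$$

Since $\ell_1=6\alpha$, the fuel needs exactly two slots in three. A second species can be added if and only if $\tau_{d,2}\ge30$ ms. At equality, the network runs at load $0.98$.

## VII. CONCLUSIONS

For decoupled first-order species with common relative pellet size and tolerance, we determined the load that a shared pellet centrifuge can always carry. Suitably tuned integrate-and-fire neurons attain it. For two arbitrary species and a tolerance of one pellet, untuned neurons handle every feasible instance. The following questions remain open.

*a) Mixed pellets:* A pellet containing several species couples their deadlines, so the counting argument no longer applies directly.

*b) Fixed priorities:* It would be useful to know how much load is lost when the arbiter (3) is replaced by a fixed ranking.

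*c) Three species:* Theorem 4 rules out the obvious extension of Theorem 3, but not every explicit description of the feasible set.

## APPENDIX

We measure time in units of $T_c$, so the slots are the positive integers, and write $\lambda_i:=e^{-1/\tau_i}$. The *deadline* of species $i$ is

$$D_i(t):=t+d_i(t).$$

It is constant during flow, and a launch at density $y$ raises it by $\tau_i\ln(1+\alpha_i/y)$. Moreover, $n_i(t)\ge\ell_i$ if and only if $D_i(t)\ge t$. The arbiter serves the requesting species with the earliest deadline.

### Proof of Theorem 1

**When a neuron requests.** We drop the index $i$. Let

$$\Xi(y):=\tau\int_y^r\frac{r-w}{w}\,dw\quad(0<y\le r),\qquad \Xi(y):=0\quad(y>r),$$

so that $\Delta=\Xi(L)$. Let $v$ be the density just after the latest launch of this species, or $n(0)$ if there has been none. Integrating (2) gives $\xi=\Xi(n)-\Xi(v)$. Hence a request implies $n<L$, and the converse holds if $v\ge r$. If $v<r$, then

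$$\Xi(Lv/r)-\Xi(v)=\tau\int_{L/r}^1\frac{r-vw}{w}\,dw\ge\Xi(L),$$

so $n<Lv/r$ implies a request.

Define $J_i:=\tau_i\max\{0,\ln(r_i/v_i)\}$ and $J:=\max_iJ_i$. By the above and (5),

$$D_i(s)\ge s+P_i-J(s)\quad\text{if $i$ does not request at time $s$.} \tag{8}$$

Every launch occurs below $L_i$. It therefore raises $D_i$ by at least $P_i$, and it leaves $n_i<L_i+\alpha_i\le r_i+\varepsilon_i$. It remains to bound the densities from below.

**Late launches.** The *lateness* of a launch of species $i$ at slot $t$ is $\Lambda:=\max\{0,t-D_i(t)\}$. The launch is *late* if $\Lambda>0$. A late launch occurs below $\ell_i<L_i$, so there is a constant $\eta>0$ such that it raises $D_i$ by at least $(1+\eta)P_i$.

After any launch, convexity of the exponential gives

$$v_i\ge(r_i-\alpha_i)e^{-\Lambda/\tau_i}+\alpha_i\ge r_ie^{-\gamma_i\Lambda/\tau_i},$$

and hence

$$J_i\le\gamma_i\Lambda . \tag{9}$$

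Also, $v_i\ge\min\{\alpha_i,n_i(0)\}$ at all times, so $J$ is bounded by a constant $\bar J$.

**Counting launches.** Fix a slot $t$ and put $D:=\min_iD_i(t)$. Let $s$ be the last element of $\{0,\dots,t\}$ at which no requesting species has deadline at most $D$. It exists because no neuron requests at time $0$. Let $h$ be the number of late launches in $(s,t]$. We claim that

$$t-D+\eta\max\{0,h-m\}\le J(s). \tag{10}$$

If $s=t$, the species attaining $D$ does not request, and (10) follows from (8).

If $s<t$, each slot in $(s,t]$ serves a species whose current deadline is at most $D$. Suppose that species $i$ is served $k_i\ge1$ times in this interval, and that $h_i$ of its first $k_i-1$ launches are late. Deadlines never decrease, so $D_i(s)\le D$. Therefore $i$ does not request at $s$. By (8), its deadline at the last of these launches satisfies

$$D\ge s+P_i-J(s)+(k_i-1+\eta h_i)P_i .$$

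Thus $k_i+\eta h_i\le(D-s+J(s))/P_i$. We sum over the species served and use $\sum k_i=t-s$, $\sum h_i\ge\max\{0,h-m\}$ and $\sum1/P_i\le1$. This gives (10).

**Holding the band.** Let $x(0)=0$, and suppose that $t$ is the first slot with $D<t$. No earlier launch was late, so $J(s)=0$ by (9). This contradicts (10). Hence $n_i\ge\ell_i$ at all slots, and therefore at all times.

**Reaching the band.** For arbitrary positive initial densities, (10) gives $D_i(t)\ge t-\bar J$. Every species is thus served infinitely often, and the upper limit $\Lambda^*$ of the lateness over all launches is finite. By (9),

$$\limsup_{s\to\infty}J(s)\le(\max_i\gamma_i)\Lambda^*.$$

Suppose that $\Lambda^*>0$, and let $t\to\infty$ along the late launches. For these slots $t-D>0$, so (10) gives $h\le m+\bar J/\eta$. Since the total number of late launches tends to infinity, it follows that $s\to\infty$. The lateness at $t$ is at most $t-D\le J(s)$. Hence $\Lambda^*\le(\max_i\gamma_i)\Lambda^*$, a contradiction.

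So $\Lambda^*=0$. A density decreases until its next launch, which gives $\liminf n_i\ge\ell_i$. ∎

### Proof of Theorem 2

**Sufficiency.** The function $\ln(L/\ell)$ is strictly increasing and $\ln(1+\alpha/L)$ is strictly decreasing. They agree at $L=\ell\zeta$, because $\zeta^2-\zeta=\alpha/\ell$. Hence $g$ has its unique maximum on $(\ell,\bar L]$ at $L^\star$, with value $c$.

With a common level $L$, we have $P_i=g(L)\tau_{d,i}$. Theorem 1 therefore proves (i) and the sufficiency in (iii). If $\varepsilon=\alpha$, then $\bar L/\ell=1+\zeta(\zeta-1)>\zeta$, so $L^\star=\ell\zeta$.

For necessity, put $\sigma:=U'\ln(1/\gamma)$. A family has load at most $U'$ exactly when $\sum1/\tau_i\le\sigma$. We use three families.

**Family A: many equal species.** Let $L\in(\ell,\bar L]$ and $\sigma>\ln(L/\ell)$. Take $m$ species with $\tau_i=m/\sigma$, started at $r$. Suppose that the band is held and that pellets are launched only at densities at most $L$. Then all $m$ first launches lie in one interval of length $(m/\sigma)\ln(L/\ell)$. For large $m$, this length is less than $m-1$, which is impossible.

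The argument applies to the network with level $L$. With $L=\bar L$, it applies to every launch sequence.

**Family B: one fast and one slow species.** Let $\sigma>\ln\zeta$. Choose $1/\tau_1\in(\ln\zeta,\sigma)$ and $1/\tau_2\in(0,\sigma-1/\tau_1]$. To reach the band, species 2 needs infinitely many pellets.

If one of them is launched at time $t$, then the $k$th most recent pellet of species 1 was launched no later than $t-k$. The next one comes no earlier than $t+1$. Hence

$$n_1(t+1)\le n_1(0)\lambda_1^{t+1}+\frac{\alpha\lambda_1^2}{1-\lambda_1}.$$

Since $\lambda_1<1/\zeta$, the last term is strictly below $\alpha/(\zeta^2-\zeta)=\ell$. So the band is not reached. Family B when $L^\star=\ell\zeta$, and Family A otherwise, prove (ii).

**Family C: a neuron that takes every slot.** Let $L\in(\ell,\bar L]$ and $\sigma>\ln(1+\alpha/L)$. Choose $1/\tau_1$ strictly between these two numbers, so that $\lambda_1(L+\alpha)<L$. Put $W:=\tau_1\ln(L/\ell)$.

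Add $\lfloor W\rfloor+1$ slow species with a common confinement time $\tau_2$. Choose $\tau_2$ so large that the load is at most $U'$, and such that their initial deadline $D:=\tau_2\ln(r/\ell)$ satisfies $D-W\in\mathbb Z$.

Suppose that the network holds the band. Then $v_1\in[r,L+\alpha)$ at all times. At every slot we have $n_1\le\lambda_1v_1<L$, so species 1 requests and $D_1(t)<t+W$.

Let $s$ be the first slot given to a slow species. The arbiter requires $D\le D_1(s)<s+W$, and so $s\ge D-W+1$. The interval $[s,D]$ then contains at most $\lfloor W\rfloor$ slots. All $\lfloor W\rfloor+1$ slow species need one of them, a contradiction.

If $L=r$ and $\varepsilon=\alpha\le r/2$, then $W<\ln(1/\gamma)/\ln(1+\alpha/r)<2$, so this family has at most three species.

Families A and C prove (iii) for $L\in(\ell,\bar L]$. If $L\le\ell$, a single species started at $r$ leaves the band before it is served. If $L>\bar L$, its first launch occurs at a density of at least $\lambda_1L$. This exceeds $\bar L$ for large $\tau_1$ and causes overshoot. Both failures occur at arbitrarily small load. ∎

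### Proof of Theorem 3

Clearly (c) implies (a).

**From (a) to (b).** Let $t_1<t_2<\cdots$ be the launch slots of species $i$, and let $f_i:=\liminf_j j/t_j$. If $f_i<\mu\le1$, then $t_j-j/\mu$ is unbounded above. For infinitely many $j$ it therefore exceeds all its earlier values. For these $j$, integrality gives $t_j-t_{j-k}\ge\lceil k/\mu\rceil$ for $1\le k<j$. Thus

$$n_i(t_j)\le n_i(0)\lambda_i^{t_j}+\Phi_i(\mu),$$

and hence $\Phi_i(\mu)\ge\ell_i$.

The function $\Phi_i$ is nondecreasing and right-continuous, and it tends to $0$ at $0$. It follows that $f_1,f_2>0$. The species use disjoint slots, so $f_1+f_2\le1$. Letting $\mu\downarrow f_i$ gives $\Phi_i(f_i)\ge\ell_i$. Now take $\nu=f_1$.

**Two comparison plans.** Assume (b), and put $\nu_1=\nu$ and $\nu_2=1-\nu$. The inequality $\ell_i\le\Phi_i(1)$ is equivalent to

$$\ell_i\le\lambda_ir_i. \tag{11}$$

For $\{a,b\}=\{1,2\}$, *plan $a$* assigns the integers $\lceil k/\nu_a\rceil$ to species $a$ and the integers $\lfloor k/\nu_b\rfloor+1$ to species $b$, where $k\in\mathbb Z$.

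These two sets partition $\mathbb Z$. Indeed, $p$ is assigned to $a$ exactly when $((p-1)\nu_a,\,p\nu_a]$ contains an integer. It is assigned to $b$ exactly when $(p\nu_a,\,(p-1)\nu_a+1]$ contains an integer. Exactly one of these alternatives holds. In particular, position $0$ belongs to $a$ and position $1$ belongs to $b$.

Let $\tilde\alpha_i:=\alpha_i\ell_i/\Phi_i(\nu_i)\le\alpha_i$, and define

$$y_i(p):=\tilde\alpha_i\sum_{p'<p,\ p'\text{ assigned to }i}\lambda_i^{p-p'}.$$

At a position assigned to $i$, its $k$th previous position is at distance at most $\lceil k/\nu_i\rceil$. So $y_i\ge\ell_i$ there, and hence everywhere. Comparison with the full geometric series gives the upper bound in

$$\ell_i\le y_i(p)\le\frac{\tilde\alpha_i\lambda_i}{1-\lambda_i}. \tag{12}$$

For species $a$ at position $0$, the distances equal $\lfloor k/\nu_a\rfloor\ge\lceil k/\nu_a\rceil-1$. For species $b$ at position $1$, they equal $\lceil k/\nu_b\rceil$. Thus $y_a(0)\le\ell_a/\lambda_a$ and $y_b(1)=\ell_b$. Propagating these values gives, for both species,

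$$y_i(0)\le\ell_i/\lambda_i,\qquad y_i(2)\le\lambda_ir_i. \tag{13}$$

**Comparing the network with the plans.** At each slot $t$, we maintain a plan, a position $p$ and numbers $\Lambda_1,\Lambda_2\ge0$ such that

$$n_i(t)\ge e^{-\Lambda_i/\tau_i}y_i(p),\qquad i=1,2. \tag{14}$$

At the first slot, this holds for sufficiently large $\Lambda_i$. If $x(0)=0$, then by (13) it holds with $p=2$ and $\Lambda_1=\Lambda_2=0$. There are three cases for the update.

*1) The slot is skipped.* Then $n_i(t)\ge r_i$ for both species. By (13), at the next slot we may take $p=2$ and $\Lambda_1=\Lambda_2=0$.

*2) The network and the plan both serve species $a$.* Put $\kappa:=e^{-\Lambda_a/\tau_a}$ and $y:=y_a(p)$. By (12), $y/(y+\tilde\alpha_a)\le\lambda_a$. The weighted arithmetic-geometric mean inequality gives

$$n_a(t)+\alpha_a\ge\kappa y+\tilde\alpha_a\ge\kappa^{\lambda_a}(y+\tilde\alpha_a).$$

We advance to position $p+1$, replace $\Lambda_a$ by $\lambda_a\Lambda_a$, and keep $\Lambda_b$.

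*3) The network serves $a$, but the plan serves $b$.* Then $\lambda_ay_a(p)=y_a(p+1)\ge\ell_a$, so $d_a\ge1-\Lambda_a$. If $b$ requests, the arbiter gives $d_b\ge d_a$. If it does not, then $n_b\ge r_b$, and $d_b\ge1$ by (11). In either case,

$$n_i(t)\ge e^{-\Lambda_a/\tau_i}\ell_i/\lambda_i\quad\text{for both species.}$$

By (13), we may switch to position $0$ of plan $a$ and replace $\Lambda_b$ by $\Lambda_a$. The plan now agrees with the network, and we apply case 2.

**Convergence.** The quantity $M(t):=\max\{\Lambda_1,\Lambda_2\}$ never increases. Put $\beta:=\max_i\lambda_i<1$ and $K:=\lceil1/\min_i\nu_i\rceil$. We claim that

$$M(t+K+1)\le\beta M(t).$$

Consider the $K$ slots starting at $t$. If one is skipped, $M$ becomes zero. If all fall under case 2, both species are served, and the claim follows.

Otherwise, case 3 occurs. Immediately afterwards, $\Lambda_a\le\beta M(t)$ and the plan is about to serve $b$. At the next slot, case 1 sets both numbers to zero, case 2 contracts $\Lambda_b$, and case 3 replaces $\Lambda_b$ by $\Lambda_a$. Each alternative proves the claim.

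By (12) and (14), $n_i(t)\ge\ell_ie^{-M(t)/\tau_i}$ at every slot. Here $M(t)\to0$, and $M\equiv0$ if $x(0)=0$. Finally, launches occur only below $r_i$, so they leave $n_i<r_i+\alpha_i$. This proves (c). ∎

### Proof of Theorem 4

**Accounting for waste.** Suppose that a slot schedule reaches the band. A launch of species $i$ with $d_i=w$ raises its deadline by

$$I_i(w):=\tau_i\ln\big(1+(\alpha_i/\ell_i)e^{-w/\tau_i}\big).$$

This function is continuous and strictly decreasing, with $I_i(0)=N_i$.

Set $\phi(s):=I_i(w)/N_i$ if slot $s$ carries such a launch, and $\phi(s):=0$ if it is skipped. Since $\liminf d_i\ge0$, we have $\limsup\phi\le1$ and $D_i(t)\ge t-O(1)$. Dividing the latter bound by $N_i$ and summing over $i$ gives

$$\sum_{s<t}\phi(s)\ge Ut-O(1).$$

Hence $U\le1$.

**Rigidity at full load.** If $U=1$, the averages of $|1-\phi|$ tend to zero. For every $\delta>0$, there are thus arbitrarily long and arbitrarily late runs of slots that are all used, each with $|w|<\delta$.

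The densities are bounded above and eventually bounded away from zero. The gaps between launches of each species are therefore bounded, and a long run contains many launches of every species.

Two consecutive launches of species $i$ in such a run, with values $w$ and $w'$, are $w+I_i(w)-w'$ slots apart. This integer is arbitrarily close to $N_i$ when $\delta$ is small. So $N_i$ is an integer, and for small $\delta$ every such gap equals $N_i$.

Away from the ends of the run, each species occupies exactly one residue class. These classes partition a block of $\operatorname{lcm}(N_1,\dots,N_m)$ consecutive slots, and hence they partition $\mathbb Z$.

Conversely, given such a partition, serve each species on its class. Its density before a launch converges to $\alpha_i\gamma_i/(1-\gamma_i)=\ell_i$, and its density after a launch converges to $r_i$. The band is reached. ∎
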